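\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ks}{\tilde{k}_{SORF}}
\newcommand{\ko}{\tilde{k}_{ORF}}
\newcommand{\kr}{\tilde{k}_{RFF}}
\newcommand{\eps}{\varepsilon}

\title{Structured Orthogonal Random Features:\\ Product Formulas and Sharp Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured orthogonal random features (SORF) approximate the Gaussian kernel in dimension $d$ by using three randomized Hadamard matrices in place of a Haar orthogonal matrix. Yu et al.\ introduced them in 2016 and left open whether they have the variance and the concentration of the Haar model. We answer this question by writing the moments of SORF as averages of products with real zeros, which we compare with the Weierstrass product of a Bessel function. When all rows, or uniformly sampled rows, are used, the two variances agree up to a factor $1+O(1/d)$ for all pairs of points within distance of order $d/\sqrt{\log d}$, and this range is optimal. When only the first rows are kept, the variance can be three times larger. We also prove that the error of a full block has Gaussian tails up to $o(d^{1/6})$ standard deviations, and in general no further.
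\end{abstract}

\section{Introduction}

Random features turn a kernel method into a linear method in moderate dimension. Given frequencies $w_1,\dots,w_p\in\R^d$, one maps $x$ to $p^{-1/2}(\sin(w_a^\top x),\cos(w_a^\top x))_{a\le p}$, and the inner product of two such vectors is
\begin{equation}\label{eq:est}
\tilde k(x,y)=\frac1p\sum_{a=1}^p\cos\big(w_a^\top(x-y)\big).
\end{equation}
Random Fourier features (RFF) use independent standard Gaussian frequencies, so that \eqref{eq:est} is an unbiased estimator of $e^{-z^2/2}$, where $z=\|x-y\|$ \citep{rahimi}. Taking instead the rows of $\sqrt d\,O$, with $O$ a Haar orthogonal matrix, reduces the variance considerably at short distances \citep{yu}. We call this model orthogonal random features (ORF).\footnote{It is denoted ORF$'$ in \citet{yu}. It is the model of \citet{demni} with frequencies scaled by $\sqrt d$.}

Both constructions need order $d^2$ operations for $d$ frequencies. To lower this cost to $O(d\log d)$, \citet{yu} proposed structured orthogonal random features (SORF), whose frequencies are rows of
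\begin{equation}\label{eq:W}
W=\sqrt d\,HD_3HD_2HD_1 .
\end{equation}
Here $H$ is the normalized Walsh--Hadamard matrix and the $D_i$ are independent diagonal matrices of independent uniform signs. In their experiments, SORF and ORF have almost identical errors. They proved that the bias of SORF is at most $6z/\sqrt d$, together with a near-orthogonality property, and stated that ``proving tight variance and concentration guarantees similar to ORF remains an open question'' \citep[Section 6]{yu}.

Several neighbouring questions have since been resolved. \citet{crw} computed the mean squared error of Hadamard products for the linear kernel. \citet{zilca} compared one coordinate of a two-factor transform with one coordinate of a random rotation, which controls expectations but not fluctuations. \citet{sun} separated two factors from three in dimension reduction. More is known when a diagonal is Gaussian, as in Fastfood \citep{le} and in \citet{cn}. In particular, \citet{msw} used the Gaussian Brascamp--Lieb inequality to show that the error of Fastfood exceeds $t$ with probability at most $\eta+2\exp(-pt^2/(4\log(2d/\eta)))$, for all $0<\eta<1$. These frequencies are not orthogonal, and the bound does not give the variance reduction of ORF. SORF itself is still described as a heuristic by \citet{wagner}, and \citet{msw} note that it comes with no comparable tail bound.

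Our starting point is the analysis of ORF by \citet{demni}. They reduce the covariance of two features to values of one Bessel function, and control it through its Weierstrass product and the Rayleigh sum of its zeros. We show that SORF, although not rotation invariant, is governed by random products of the same kind, whose first two Rayleigh sums match those of the Bessel function on average and to leading order. Our contributions are the following:
\begin{itemize}
\item We prove that the mean of SORF is the Bessel kernel up to $O(d^{-2})$. Its bias for the Gaussian kernel is therefore of order $1/d$.
\item We prove that SORF and ORF have the same variance up to a factor $1+O(1/d)$ for a full block or for uniformly sampled rows, on an interval of distances whose length has optimal order.
\item For a fixed set of rows, we find an explicit excess variance. It can make SORF worse than RFF.
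\item We prove Gaussian tail bounds with the variance of ORF and no logarithmic loss, and we locate the scale at which they fail.
\end{itemize}

Section~\ref{sec:not} sets up the notation and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:num} evaluates the variance formulas, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:not}

Let $d=2^n$. We index coordinates by $G=\mathbb F_2^n$ and put $\chi_a(j)=(-1)^{a\cdot j}$, so that $H=d^{-1/2}(\chi_a(j))_{a,j}$. Throughout, $d$ exceeds a sufficiently large absolute constant. The positive constants $c,C$ and those implied by $O(\cdot)$ are absolute unless we say otherwise.

Fix $x\ne y$ and set $z=\|x-y\|$, $\bar z=\min(z,1)$ and
\[
v=(x-y)/z,\qquad \alpha=HD_1v,\qquad \beta=HD_2\alpha,\qquad X=\sqrt d\,HD_3\beta .
\]
The vectors $v,\alpha,\beta$ have norm one. For a set $I\subset G$ of $p$ rows, the SORF estimator is
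\[
\ks=\frac1p\sum_{a\in I}\cos(zX_a).
\]
We call $I=G$ a full block. More than $d$ frequencies are obtained from independent blocks, so their bias and variance follow from the case $p\le d$. The symbols $\E_3$ and $V_3$ denote the mean and the variance given $D_1,D_2$. We also define
\[
\gamma(z)=\tfrac12z^4e^{-z^2},\qquad \nu(z)=e^{-z^2}\big(\cosh z^2-1-\tfrac12z^4\big),\qquad z_d=\frac{d}{100\sqrt{\log d}} .
\]
Then $\nu(z)$ is of order $\bar z^8$, and $V[\kr]=(1-e^{-z^2})^2/(2p)=(\nu(z)+\gamma(z))/p$ \citep[Lemma 1]{yu}.

Let $j_{d/2-1}$ be the Bessel function of the first kind, normalized to equal one at the origin, and let $J(z)=j_{d/2-1}(\sqrt d\,z)$. The following formulas are our benchmark.

\begin{theorem}[Bias and variance of $\ko$]\label{th:orf}
For $1\le p\le d$, we have $\E[\ko]=J(z)$ and
\[
V[\ko]=\frac1p\Big(\frac{1+J(2z)}2-J(z)^2\Big)+\Big(1-\frac1p\Big)\big(J(\sqrt2z)-J(z)^2\big).
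\]
\end{theorem}
\begin{proof}
See \citet[Theorems 2 and 4]{demni}.
\end{proof}

If $a_1<a_2<\cdots$ are the positive zeros of $j_{d/2-1}$, then \citep[pp.~486, 498, 502]{watson}
\begin{equation}\label{eq:weier}
J(t)=\prod_{m\ge1}\Big(1-\frac{dt^2}{a_m^2}\Big),\qquad \sum_m\frac d{a_m^2}=\frac12,\qquad \sum_m\frac{d^2}{a_m^4}=\frac1{2(d+2)},\qquad a_1^2>\frac{d^2}4-1 .
\end{equation}

\section{Main results}\label{sec:main}

We begin with the counterpart of Theorem~\ref{th:orf}. For $A\subset G$ and $h\in G$, define
\[
\Phi_A(t)=\prod_{j\in A}\cos(t\beta_j),\qquad \Phi=\Phi_G,\qquad
\Psi_h(z)=\frac{\Phi_{\{\chi_h=1\}}(2z)+\Phi_{\{\chi_h=-1\}}(2z)}2 .
\]
In particular, $\Psi_0(z)=(1+\Phi(2z))/2$.

\begin{theorem}[Product formulas]\label{th:prod}
For every set $I$ of $p$ rows,
\[
\E_3[\ks]=\Phi(z),\qquad \E_3[\ks^2]=\frac1{p^2}\sum_{a,b\in I}\Psi_{a+b}(z).
\]
\end{theorem}
\begin{proof}
We have $X_a=\sum_j\eps_j\chi_a(j)\beta_j$, where $\eps$ is the diagonal of $D_3$. This gives the first formula. For the second, write $2\cos(zX_a)\cos(zX_b)=\sum_\pm\cos(z(X_a\pm X_b))$, and note that $|\chi_a\pm\chi_b|$ equals $2$ on $\{\chi_{a+b}=\pm1\}$ and $0$ elsewhere.
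\end{proof}

Like $J$, the function $\Phi$ is a Weierstrass product with real zeros. Its first two Rayleigh sums, that is, the sums of the inverse squares and inverse fourth powers of its positive zeros, are $1/2$ and $\frac16\sum_j\beta_j^4$. The latter has mean $1/(2d)+O(d^{-2})$. Comparison with \eqref{eq:weier} suggests the next result.

\begin{theorem}[Bias of $\ks$]\label{th:bias}
For every $I$ and all $x,y$ with $z\le z_d$,
\[
\E[\ks]=J(z)+O\Big(\frac{\bar z^4}{d^2}\Big)=e^{-z^2/2}\Big(1-\frac{z^4}{4d}\Big)+O\Big(\frac{\bar z^4}{d^2}\Big).
\]
\end{theorem}
\begin{proof}[Sketch of proof]
At moderate distances we expand both products in their Rayleigh sums. At large distances the factors of $\Phi$ oscillate, and we must rule out that most of them are close to $\pm1$. This is done by applying the product formula to the preceding factor $HD_2$. See Appendices~\ref{app:prod} and~\ref{app:var}.
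\end{proof}

On this interval, the largest bias for the Gaussian kernel is thus $4e^{-2}/d+O(d^{-2})$, compared with the bound $6z/\sqrt d$ of \citet[Theorem 3]{yu}.

Unlike the mean, the variance can depend on the direction $v$ at leading order. Put
\[
\mu_I(h)=\frac1p\sum_{a\in I}\chi_a(h),\qquad \Delta_I(v)=\sum_{i\ne l}v_i^2v_l^2\,\mu_I(i+l)^2 .
\]
Then $0\le\Delta_I(v)\le1$ and $\Delta_G(v)=0$.

\begin{theorem}[Variance of $\ks$]\label{th:var}
Let $z\le z_d$. For every set $I$ of $p$ rows,
\begin{align}
V[\ko]&=\frac{\nu(z)}p+\gamma(z)\Big(\frac1p-\frac1d\Big)+O\Big(\frac{\bar z^4}{pd}\Big),\label{eq:vo}\\
V[\ks]&=V[\ko]+\frac{4\gamma(z)}d\,\Delta_I(v)+O\Big(\frac{\bar z^4}{pd}\Big).\label{eq:vs}
\end{align}
When $p=d$, both remainders are $O(\bar z^8/d^2)$. If $p=d$, or more generally if $I$ is a uniformly random set of $p$ rows independent of $W$, then
\begin{equation}\label{eq:ratio}
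V[\ks]=\big(1+O(1/d)\big)\,V[\ko].
\end{equation}
\end{theorem}
\begin{proof}[Sketch of proof]
The term $\Psi_h(z)$ replaces $J(\sqrt2z)$. Each of its two products carries about half of the first Rayleigh sum, and the imbalance between the halves produces $\Delta_I(v)$. We prove the expansions for complex $z$, so that the Schwarz lemma yields the powers of $\bar z$ needed for a relative error. See Appendix~\ref{app:var}.
\end{proof}

Equation \eqref{eq:ratio} answers the variance part of the question of \citet{yu}, uniformly in $p$, in the direction and in the distance. By Theorem~\ref{th:bias}, it also holds for the mean squared errors with respect to the Gaussian kernel. The next proposition shows that the hypotheses on the rows, on the number of factors and on the distance are all needed. Let $h_*\in G$ be such that the first $d/2$ rows form the set $\{a:a\cdot h_*=0\}$, and let $v_*=(e_0+e_{h_*})/\sqrt2$, where $(e_j)$ is the canonical basis.

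\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] We always have $4\Delta_I(v)/d\le2(1/p-1/d)$. Equality holds for the first $d/2$ rows and $v=v_*$. In that case, for $z\le z_d$,
\[
V[\ks]=V[\kr]+\gamma(z)/d+O(\bar z^4/d^2).
\]
\item[(ii)] With four factors $HD_i$ in \eqref{eq:W}, equation \eqref{eq:vs} holds for every $I$ without the term containing $\Delta_I(v)$.
\item[(iii)] With two factors, $p=d$, $v=v_*$ and $z$ fixed, $V[\ks]/V[\ko]\to2$ as $d\to\infty$.
\item[(iv)] With three factors and $p=d$, there are $x,y$ with $z\le Cz_d$ such that $\E[\ks^2]\ge d^{-1/2}$, whereas $\E[\ko^2]=O(1/d)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. By (i), a fixed choice of rows multiplies the second term of \eqref{eq:vo} by a factor between one and three. Since $\nu(z)/\gamma(z)\to0$ as $z\to0$, the variance itself can be asymptotically tripled. This occurs when the first rows are kept, which is the convention of \citet{yu} for $p<d$. Sampling the rows, or adding a factor, removes the defect.

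We now turn to concentration. For a full block, define the standardized error
\[
Z=\frac{\ks-e^{-z^2/2}}{\sqrt{V[\ko]}} .
\]

\begin{theorem}[Concentration of $\ks$]\label{th:conc}
\begin{enumerate}
\item[(i)] For all $I$, $x$, $y$ and $u\ge1$, with probability at least $1-Ce^{-u}$,
\[
\big|\ks-\E[\ks]\big|\le C(z^2+z^4)\Big(\sqrt{\frac up}+\frac{u(u+\log d)}p\Big).
\]
\item[(ii)] Let $p=d\to\infty$ with $z>0$ fixed and with arbitrary directions $v$. Then $Z$ converges in law to $\mathcal N(0,1)$. Moreover, if $s\to\infty$ and $s=o(d^{1/6})$, then
\[
\log\PP(\pm Z\ge s)=-(1+o(1))\,s^2/2 .
\]
\item[(iii)] If $p=d$, $1\le z\le d^{9/10}$ and $0\le s\le d^{1/300}$, then $\PP(|Z|\ge s)\le Ce^{-s^2/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
Given $D_1,D_2$, the estimator is an even function of $d$ signs with a small discrete Hessian. Its Laplace transform is therefore close to a Gaussian one. The conditional variance is given by Theorem~\ref{th:prod}, and its leading fluctuations cancel by Parseval's identity. Large distances are treated by moments. See Appendix~\ref{app:conc}.
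\end{proof}

For example, consider $N$ points of diameter at most $d^{9/10}$, with $\log N\le cd^{1/150}$. By (i), (iii) and Theorem~\ref{th:bias}, one block approximates all entries of their kernel matrix within $O(\sqrt{\log N/d})$, with probability $1-O(1/N)$. This is the rate of independent frequencies.

At a fixed distance, ORF has sub-Gaussian tails at every scale, by concentration of measure on the sphere. This is false for SORF, and the threshold in (ii) is optimal.

\begin{proposition}\label{prop:tail}
Let $p=d$ and fix $z>0$. There are $c,C>0$, depending only on $z$, such that whenever $Cd^{1/6}\le s\le c\sqrt d$, some direction $v$ satisfies
\[
\PP(Z\ge s)\ge\exp\big(-Cd^{1/4}\sqrt s\big).
\]
\end{proposition}

The exponent is $o(s^2)$ as soon as $s/d^{1/6}\to\infty$. The proof, in Appendix~\ref{app:tail}, uses the indicator of a subspace, which is the customary hard input for Hadamard transforms.

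\section{Numerical illustrations}\label{sec:num}

Table~\ref{tab} evaluates the limits given by Theorem~\ref{th:var} and Proposition~\ref{prop:sharp}. The entries come from the formulas and are not simulations. At $z=1$, a full block has less than a twelfth of the variance of RFF, while its first half can have $46\%$ more variance than $d/2$ independent frequencies.

\begin{table}[h]
\centering
\caption{Limit of $V[\ks]/V[\kr]$ as $d\to\infty$, where $\rho=\gamma/(\nu+\gamma)$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
Setting & Limit & $z=0.5$ & $z=1$ & $z=2$ & $z=3$\\ \hline
$p=d$, any $v$ (same as ORF) & $1-\rho$ & 0.005 & 0.079 & 0.696 & 0.990\\
$p=d$, two factors, $v=v_*$ & $2(1-\rho)$ & 0.010 & 0.159 & 1.392 & 1.980\\
$p=d/2$, random rows, any $v$ (same as ORF) & $1-\rho/2$ & 0.503 & 0.540 & 0.848 & 0.995\\
$p=d/2$, first rows, $v=v_*$ & $1+\rho/2$ & 1.497 & 1.460 & 1.152 & 1.005\\ \hline
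\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

A full block of SORF has the mean and the variance of ORF, and Gaussian moderate deviations with that variance. We determined where this agreement ends: at distances of order $d/\sqrt{\log d}$, at $d^{1/6}$ standard deviations, with two factors, or with a fixed subset of rows. We have not optimized the absolute constants, nor the exponents $9/10$ and $1/300$ in the bound that is uniform in the distance.

\begin{thebibliography}{99}\small
\bibitem[Ailon and Chazelle(2009)]{ac} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem[Bobkov and G\"otze(1999)]{bg} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Boucheron et al.(2003)]{blm} S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.}, 31, 2003.
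\bibitem[Butzek et al.(2023)]{ber} M. Butzek, P. Eichelsbacher and B. Redno\ss. Moderate deviations for functionals over infinitely many Rademacher random variables. arXiv:2301.10288, 2023.
\bibitem[Cherapanamjeri and Nelson(2022)]{cn} Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599, 2022.
\bibitem[Choromanski et al.(2017)]{crw} K. Choromanski, M. Rowland and A. Weller. The unreasonable effectiveness of structured random orthogonal embeddings. \emph{NeurIPS}, 2017.
\bibitem[Demni and Kadri(2024)]{demni} N. Demni and H. Kadri. Orthogonal random features: explicit forms and sharp inequalities. \emph{TMLR}, 2024. arXiv:2310.07370.
\bibitem[G\"otze and Sambale(2016)]{gs} F. G\"otze and H. Sambale. Second order concentration via logarithmic Sobolev inequalities. arXiv:1605.08635, 2016.
\bibitem[Le et al.(2013)]{le} Q. Le, T. Sarl\'os and A. Smola. Fastfood: approximating kernel expansions in loglinear time. \emph{ICML}, 2013.
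\bibitem[Mahabadi et al.(2026)]{msw} S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
\bibitem[Nourdin et al.(2010)]{npr} I. Nourdin, G. Peccati and G. Reinert. Stein's method and stochastic analysis of Rademacher functionals. \emph{Electron. J. Probab.}, 15, 2010.
\bibitem[Rahimi and Recht(2007)]{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Sun and Xu(2026)]{sun} M. Sun and Z. Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762, 2026.
\bibitem[Wagner(2026)]{wagner} T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.
\bibitem[Watson(1995)]{watson} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 1995.
\bibitem[Yu et al.(2016)]{yu} F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. \emph{NeurIPS}, 2016. arXiv:1610.09072.
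\bibitem[Zilca and Mendelson(2026)]{zilca} T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.
\end{thebibliography}

\appendix

\section{Estimates for the products}\label{app:prod}

Set
\[
S_r=\sum_j\beta_j^{2r},\qquad R_h=\sum_j\chi_h(j)\beta_j^2,\qquad R'_h=\sum_j\chi_h(j)\beta_j^4 .
\]
Then $R_0=S_1=1$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pars}
(R_h')^2\le S_2^2\le S_3,\qquad \sum_hR_h^2=dS_2,\qquad \sum_h|R_hR_h'|\le d\sqrt{S_2S_4}.
\end{equation}
Each coordinate of $\sqrt d\,\alpha$ is a Rademacher sum of variance one, and so is each coordinate of $\sqrt d\,\beta$ given $\alpha$. Hoeffding's inequality yields the flattening bounds of \citet{ac}:
\begin{equation}\label{eq:flat}
\PP(d\|\alpha\|_\infty^2>2u)\le2de^{-u},\qquad \PP(d\|\beta\|_\infty^2>2u\mid\alpha)\le2de^{-u}.
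\end{equation}
If $\eps$ is the diagonal of $D_2$, then $R_h=\sum_i\eps_i\eps_{i+h}\alpha_i\alpha_{i+h}$. For $h\neq0$, the pairs $\{i,i+h\}$ partition $G$. Hence, given $\alpha$, $R_h$ is a Rademacher sum of variance
\begin{equation}\label{eq:Rvar}
2\sum_i\alpha_i^2\alpha_{i+h}^2\le2\sum_i\alpha_i^4\le2\|\alpha\|_\infty^2 .
\end{equation}
For fixed positive integers $r,s$ and $h\ne0$, the inequalities of Khintchine and Jensen now give
\begin{equation}\label{eq:mom}
\E[S_r^s]\le C_{r,s}\,d^{-(r-1)s},\qquad \E[R_h^{2s}]\le C_s\,d^{-s}.
\end{equation}
Finally, we use the identity $\E[(\eps^\top f)^2(\eps^\top g)^2]=\|f\|^2\|g\|^2+2\sum_{i\ne l}f_ig_if_lg_l$. It gives $\E[S_2\mid\alpha]=(3-2\sum_i\alpha_i^4)/d$ and
\begin{equation}\label{eq:delta}
\E[\alpha_j^2\alpha_{j+h}^2]=\frac{1+2\delta_h}{d^2},\qquad \delta_h:=\sum_{i\ne l}v_i^2v_l^2\chi_h(i+l)\in[-1,1].
\end{equation}
Consequently,
\begin{equation}\label{eq:exact}
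\E[S_2]=\frac3d+O(d^{-2}),\qquad \E[R_h^2]=\frac{2+4\delta_h}d\quad(h\ne0).
\end{equation}

Let $\Omega$ be the event that $\|\beta\|_\infty\le d^{-1/4}$ and $|R_h|\le d^{-1/8}$ for all $h\ne0$. By \eqref{eq:flat}, and by \eqref{eq:mom} with $s=4$, we have $\PP(\Omega^c)=O(d^{-2})$. Let
\[
\mathcal D=\{z\in\mathbb C:|z|\le1\}\cup[0,d^{1/30}].
\]

\begin{lemma}\label{lem:near}
Let $t\in2\mathcal D$, $z\in\mathcal D$ and $h\ne0$. Then
\begin{equation}\label{eq:Jexp}
J(t)=e^{-t^2/2}\Big(1-\frac{t^4}{4d}\Big)+O(d^{-2}),
\end{equation}
and, on $\Omega$,
\begin{align}
\Phi(t)&=e^{-t^2/2}\big(1-\tfrac1{12}t^4S_2\big)+O(S_3),\label{eq:Phiexp}\\
\Psi_h(z)&=e^{-z^2}\big(1-\tfrac23z^4S_2+\tfrac12z^4R_h^2\big)+O\big(S_3+R_h^4+|R_hR_h'|\big).\label{eq:Psiexp}
\end{align}
Moreover, $J(t)=O(d^{-2})$ for all real $t\ge d^{1/30}$.
\end{lemma}
\begin{proof}
For each fixed $m$, the function $t^me^{-t^2/2}$ is bounded on $2\mathcal D$ uniformly in $d$. Fixed powers of $t$ or $z$ in the remainders are therefore absorbed by the Gaussian factor.

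By \eqref{eq:weier}, $\sum_md^3/a_m^6=O(d^{-2})$ and
\[
\log J(t)=-\frac{t^2}2-\frac{t^4}{4(d+2)}+O(|t|^6d^{-2}).
\]
This proves \eqref{eq:Jexp}. Next, $\log\cos w=-w^2/2-w^4/12+O(|w|^6)$ for complex $|w|\le1$. Hence, on $\Omega$,
\begin{align*}
\Phi(t)&=\exp\big(-\tfrac12t^2-\tfrac1{12}t^4S_2+O(|t|^6S_3)\big),\\
\Phi_{\{\chi_h=\pm1\}}(2z)&=\exp\big(-z^2-\zeta\mp\vartheta+O(|z|^6S_3)\big),
\end{align*}
where $\zeta=\frac23z^4S_2$ and $\vartheta=z^2R_h+\frac23z^4R_h'$. On $\Omega$, all terms in these exponents other than $t^2/2$ and $z^2$ have modulus at most one. We obtain \eqref{eq:Phiexp} and \eqref{eq:Psiexp} from
\[
e^{-\zeta}\cosh\vartheta=1-\zeta+\tfrac12\vartheta^2+O(|\zeta|^2+|\vartheta|^4)
\]
and the first two inequalities in \eqref{eq:pars}.

For the last claim, $f=j_{d/2-1}$ solves $f''(s)+\frac{d-1}sf'(s)+f(s)=0$, so $f^2+f'^2$ is nonincreasing on $(0,\infty)$. Also $f'(s)=-(s/d)j_{d/2}(s)$. The point $s_0=d^{1/2+1/30}$ lies before the first zeros of $j_{d/2-1}$ and $j_{d/2}$. Applying $1-w\le e^{-w}$ to the products \eqref{eq:weier} for $d$ and $d+2$, as in \citet{demni}, shows that $|f(s_0)|$ and $|f'(s_0)|$ are at most $e^{-s_0^2/(2d+4)}=O(d^{-2})$.
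\end{proof}

\begin{lemma}\label{lem:far}
Let $r$ be an even integer with $8\le r\le d^{1/100}$, and let $A\subset G$ be a fixed set with $|A|\ge d/r^2$. Then
\[
\E|\Phi_A(t)|\le Cd^{-r/4}\qquad\text{for}\quad d^{1/30}\le t\le\frac d{2r^{3/2}\sqrt{\log d}} .
\]
\end{lemma}
\begin{proof}
Put $\ell=r\log d$. Let $N$ be the least positive integer such that $\tau:=2Nt/\sqrt d\ge\sqrt{8\ell}$. Either $N=1$ or $\tau\le2\sqrt{8\ell}$. In both cases the assumptions give
\begin{equation}\label{eq:tau}
\tau r\sqrt{\ell/d}\le1,\qquad \frac d{N^2}\ge\min\Big(d,\frac{t^2}{8\ell}\Big)\ge8r^2\ell .
\end{equation}
Let $Y=|A|^{-1}\sum_{j\in A}\cos(\tau\sqrt d\,\beta_j)$. Since $|\sin Nw|\le N|\sin w|$,
\[
\sum_{j\in A}\sin^2(t\beta_j)\ge\frac{|A|(1-Y)}{2N^2}.
\]
If $Y\le1/2$, this is at least $2\ell$, and $\cos^2w\le e^{-\sin^2w}$ gives $|\Phi_A(t)|\le d^{-r}$. It remains to bound $\PP(Y>1/2)$.

By \eqref{eq:flat}, $d\|\alpha\|_\infty^2\le\ell$ outside an event of probability at most $2d^{1-r/2}$. Fix such an $\alpha$, and write $\langle f,g\rangle_\alpha=\sum_i\alpha_i^2f(i)g(i)$. Take independent uniform $j_1,\dots,j_r\in A$ and signs $\sigma_1,\dots,\sigma_r$, and let $P=\sum_m\sigma_m\chi_{j_m}$. Linearizing the product of $r$ cosines and averaging over $D_2$, we get
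\[
\E[Y^r\mid\alpha]=\E_{j,\sigma}\prod_i\cos\big(\tau\alpha_iP(i)\big)\le\E_{j,\sigma}\exp\big(-\tfrac12\tau^2\langle P,P\rangle_\alpha\big).
\]
Here we used $0\le\cos w\le e^{-w^2/2}$, which holds up to the first zero of the cosine and applies by \eqref{eq:tau}.

Call $j,j'\in G$ neighbours if $|\langle\chi_j,\chi_{j'}\rangle_\alpha|>1/(2r)$. Since $\sum_{j'}\langle\chi_j,\chi_{j'}\rangle_\alpha^2=d\sum_i\alpha_i^4\le\ell$, each $j$ has at most $4r^2\ell$ neighbours, itself included. Form a graph on $\{1,\dots,r\}$ by joining $m\ne m'$ when $j_m$ and $j_{m'}$ are neighbours.

If some vertex $m$ is isolated, then $\langle P,P\rangle_\alpha\ge\langle P,\chi_{j_m}\rangle_\alpha^2\ge1/4$, and the exponential is at most $d^{-r}$. Otherwise the graph has at most $r/2$ components, so it contains a forest with $r/2$ edges. There are at most $(r^2)^{r/2}$ such forests. Removing leaves one at a time shows that each is present with probability at most $(4r^2\ell/|A|)^{r/2}$. By Markov's inequality,
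\[
\PP(Y>1/2\mid\alpha)\le(2/d)^r+(16r^6\ell/d)^{r/2}\le2d^{-r/4}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{th:bias} and~\ref{th:var}}\label{app:var}

Fix $v$. The means and the variances extend to entire functions of $z$, where the variance means $\E[\tilde k^2]-(\E[\tilde k])^2$ without conjugation. We first prove the expansions without the factors $\bar z$.

\paragraph{The case $z\in\mathcal D$.} For $t\in2\mathcal D$, all products $\Phi_A(t)$ are bounded by $e^2$, because $|\cos w|\le e^{|w|^2/2}$ for complex $w$ and $|\cos w|\le1$ for real $w$. The event $\Omega^c$ thus contributes $O(d^{-2})$ to each expectation. Lemma~\ref{lem:near}, \eqref{eq:mom} and \eqref{eq:exact} give
\begin{align*}
\E[\Phi(t)]&=J(t)+O(d^{-2}),\qquad t\in2\mathcal D,\\
\E[\Psi_h(z)]&=J(\sqrt2z)+\frac{4\gamma(z)}d\,\delta_h+O\big(d^{-2}+\E|R_hR_h'|\big),\qquad h\ne0 .
\end{align*}
The first line and \eqref{eq:Jexp} give the expansions of the mean. They also give $\E[\Psi_0(z)]=(1+J(2z))/2+O(d^{-2})$. Each $h$ is the sum of at most $p$ ordered pairs from $I$. So, by \eqref{eq:pars} and \eqref{eq:mom},
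\[
\frac1{p^2}\sum_{a,b\in I}\E|R_{a+b}R'_{a+b}|\le\frac dp\sqrt{\E[S_2]\,\E[S_4]}=O\Big(\frac1{pd}\Big).
\]
Moreover, $p^{-2}\sum_{a\ne b}\delta_{a+b}=\Delta_I(v)-\delta_0/p$. Comparing Theorems~\ref{th:orf} and~\ref{th:prod} gives \eqref{eq:vs} with remainder $O(1/(pd))$. By \eqref{eq:Jexp},
\[
\frac{1+J(2z)}2-J(z)^2=\nu(z)+\gamma(z)+O(d^{-1}),\qquad J(\sqrt2z)-J(z)^2=-\frac{\gamma(z)}d+O(d^{-2}),
\]
which gives \eqref{eq:vo} with the same remainder.

\paragraph{The case $d^{1/30}\le z\le z_d$.} Lemma~\ref{lem:far} applies with $r=8$ and $t\in\{z,2z\}$, since $2\cdot8^{3/2}<50$. Thus $\E|\Phi(z)|$, $\E|\Phi(2z)|$ and $\E|\Psi_h(z)|$ for $h\ne0$ are $O(d^{-2})$. So are $J(z)$, $J(\sqrt2z)$, $J(2z)$ and $(1+z^4)e^{-z^2/2}$. Both means are then $O(d^{-2})$ and both variances are $1/(2p)+O(d^{-2})$, as required.

\paragraph{Small distances.} The remainders are entire functions, and we have bounded them on the complex unit disc. Both means equal $1-z^2/2+O(z^4)$ near the origin, and both variances vanish there to order four. Hence all remainders vanish to order at least four. The maximum principle, applied after division by $z^4$, gives the factor $\bar z^4$.

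If $p=d$, then $\sum_aX_a^2=d$, and likewise for ORF. Both estimators then equal $1-z^2/2+O(z^4)$ for every realization, so both variances vanish to order eight. Since $\nu$ does too and $\Delta_G=0$, we gain the factor $\bar z^8$.

\paragraph{Proof of \eqref{eq:ratio}.} For $p=d$, the claim follows from $\nu(z)\ge c\bar z^8$. For $p=1$, it follows from $\nu(z)+\gamma(z)\ge c\bar z^4$, $\gamma(z)\le C\bar z^4$ and $\Delta_I\le1$. For a uniformly random $I$, Theorem~\ref{th:prod} gives
\[
V[\ks]=\frac1p\E[\Psi_0(z)]+\Big(1-\frac1p\Big)\frac1{d-1}\sum_{h\ne0}\E[\Psi_h(z)]-\big(\E[\Phi(z)]\big)^2 .
\]
This is affine in $1/p$, as is $V[\ko]$. The two variances are therefore convex combinations, with the same weights, of their values at $p=1$ and $p=d$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) Write $\Delta_I(v)=\sum_{h\ne0}\mu_I(h)^2\sum_iv_i^2v_{i+h}^2$. Parseval's identity gives $\sum_{h\ne0}\mu_I(h)^2=d/p-1$. Summing over the pairs $\{i,i+h\}$, we get
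\[
\sum_iv_i^2v_{i+h}^2\le\frac12\sum_{\{i,i+h\}}(v_i^2+v_{i+h}^2)^2\le\frac12 .
\]
This proves the inequality. For the first $d/2$ rows, $\mu_I(h_*)=1$ and $\Delta_I(v_*)=1/2$. The variance follows from \eqref{eq:vo} and \eqref{eq:vs}.

(ii) Condition on the additional factor $HD_0$ and apply Theorem~\ref{th:var} to the direction $HD_0v$. By \eqref{eq:delta}, $\E[\Delta_I(HD_0v)]\le(3/d)\sum_{h\ne0}\mu_I(h)^2\le3/p$, so this term enters the remainder. So does the variance of the conditional mean, by Theorem~\ref{th:bias}.

(iii) With two factors, Theorem~\ref{th:prod} holds with $\alpha=v_*$. Then $|\beta_j|$ equals $\sqrt{2/d}$ on one of the sets $\{\chi_{h_*}=\pm1\}$ and vanishes on the other. With $g(t)=\cos(t\sqrt{2/d})$, the variance is exactly
\[
\frac2d\Big(\frac{1+g(2z)^{d/2}}2-g(z)^d\Big)+\Big(1-\frac2d\Big)\big(g(2z)^{d/4}-g(z)^d\big).
\]
For fixed $t$, $\log g(t)=-t^2/d-t^4/(3d^2)+o(d^{-2})$. The variance is thus $2(\nu+\gamma)/d-2\gamma/d+o(1/d)=2\nu/d+o(1/d)$.

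(iv) Let $U\subset G$ be a subspace of cardinality $m\in(\frac14\log_2d,\frac12\log_2d]$, and let $v=m^{-1/2}\mathbf 1_U$. With probability $2^{-m}\ge d^{-1/2}$, all signs of $D_1$ on $U$ are positive. Then $\alpha=\sqrt{m/d}\,\mathbf 1_{U^\perp}$, so all coordinates of $\beta$ and of $X$ lie in $(\sqrt m/d)\mathbb Z$. At $z=2\pi d/\sqrt m$, this gives $\ks=1$. The claim for ORF follows from Theorem~\ref{th:orf} and Lemma~\ref{lem:near}. \qed

\section{Proof of Theorem~\ref{th:conc}}\label{app:conc}

For a function $g$ of uniform signs $\eps\in\{\pm1\}^d$, let $g^{(l)}$ be its value after flipping $\eps_l$, and let $\partial_lg=\eps_l(g-g^{(l)})/2$. This derivative does not depend on $\eps_l$. We use the Poincar\'e inequality and the exponential Efron--Stein inequality \citep[Theorem 2, with $\lambda=1$ and $\theta=1/2$]{blm}:
\begin{equation}\label{eq:es}
V[g]\le\E\sum_l(\partial_lg)^2=\frac12\E\sum_l(g-g^{(l)})_+^2,\qquad \E e^{g-\E g}\le\E\exp\Big(\sum_l(g-g^{(l)})_+^2\Big).
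\end{equation}

The following consequence is standard; compare \citet{bg}. Suppose that the Jacobian $(\partial_lF_j)$ of $F:\{\pm1\}^d\to\R^d$ has operator norm at most $L$ everywhere. Let $g=\Theta(F)$, where $\Theta\ge0$ is convex and $1$-Lipschitz. Then
\begin{equation}\label{eq:sq}
\E e^{sg^2}\le e^{2s\E g^2},\qquad 0\le s\le1/(32L^2).
\end{equation}
Indeed, if $\xi$ is a subgradient of $\Theta$ at $F(\eps)$, then $g-g^{(l)}\le2\eps_l\langle\xi,\partial_lF\rangle$, so $\sum_l(g-g^{(l)})_+^2\le4L^2$. Applying \eqref{eq:es} to $sg^2$ gives
\[
\E e^{sg^2}\le e^{s\E g^2}\,\E e^{16s^2L^2g^2}\le e^{s\E g^2}\big(\E e^{sg^2}\big)^{1/2}.
\]

The next lemma is a second order concentration estimate in the spirit of \citet{gs}, but it keeps the exact variance. Its proof uses the covariance representation of \citet{npr}, which was applied to moderate deviations by \citet{ber}.

\begin{lemma}\label{lem:cube}
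Let $f:\{\pm1\}^d\to\R$ be even, with variance $\sigma^2$. Suppose that the matrix $(\partial_l\partial_jf)$ has operator norm at most $L$ and Hilbert--Schmidt norm at most $K$ everywhere. Then $\sigma\le K$, and $\psi(\lambda)=\log\E e^{\lambda(f-\E f)}$ satisfies
\[
\big|\psi(\lambda)-\tfrac12\lambda^2\sigma^2\big|\le C|\lambda|^3LK^2,\qquad|\lambda|\le c/L .
\]
\end{lemma}
\begin{proof}
Replacing $f$ by $-f$ if necessary, assume $\lambda>0$. The gradient $F=(\partial_jf)_j$ is odd, hence centered. The Poincar\'e inequality gives $\sigma^2\le\E\|F\|^2\le K^2$, $\E F_j^2\le L^2$ and $V[F_j^2]\le8L^2\E F_j^2$. In particular,
\begin{equation}\label{eq:four}
\sum_j\E F_j^4\le9L^2K^2 .
\end{equation}
Let $N_t$ be the noise operator, the averaging operator that multiplies Walsh monomials of degree $m$ by $t^m$. Put $T=\int_0^1N_tF\,dt$ and $Q=\langle T,F\rangle$. The Walsh expansion shows that $T_j$ does not depend on $\eps_j$ and that
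\[
f-\E f=\sum_j\eps_jT_j,\qquad \E Q=\sigma^2,\qquad \E\|T\|^2\le K^2 .
\]
Since $\partial_lN_t=tN_t\partial_l$, the Jacobian of $T$ obeys the same norm bounds as that of $F$.

Let $\E_\lambda$ denote expectation under the law proportional to $e^{\lambda f}$. Under this law, the mean of $\eps_j$ given the other signs is $\tanh(\lambda F_j)$. Therefore
\begin{equation}\label{eq:tanh}
\psi'(\lambda)=\E_\lambda\sum_jT_j\tanh(\lambda F_j).
\end{equation}
The relative entropy of this law is $\mathcal H=\lambda\psi'-\psi\le\lambda\psi'$, and $\E_\lambda g\le\mathcal H+\log\E e^g$ for every $g$. For $g$ as in \eqref{eq:sq}, it follows that
\begin{equation}\label{eq:tilt}
\E_\lambda g^2\le2\E g^2+32L^2\mathcal H .
\end{equation}
By \eqref{eq:tanh} and \eqref{eq:tilt}, $\mathcal H\le\lambda^2\E_\lambda[\|T\|\|F\|]\le\lambda^2(2K^2+32L^2\mathcal H)$. For $\lambda L\le1/8$, we conclude that $\mathcal H\le4\lambda^2K^2$ and $\E_\lambda\|T\|^2\le4K^2$.

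Next we remove the hyperbolic tangent. The function $\omega(t)=|t|-\tanh(\lambda|t|)/\lambda$ is convex and $1$-Lipschitz, and $0\le\omega(t)\le\lambda t^2/2$. Thus \eqref{eq:tilt} applies to $g=(\sum_j\omega(F_j)^2)^{1/2}$. With \eqref{eq:four}, it gives $\E_\lambda g^2\le C\lambda^2L^2K^2$. By \eqref{eq:tanh},
\begin{equation}\label{eq:step}
|\psi'(\lambda)/\lambda-\E_\lambda Q|\le\E_\lambda[\|T\|g]\le C\lambda LK^2 .
\end{equation}

It remains to compare $\E_\lambda Q$ with $\sigma^2$. We have
\[
\partial_lQ=\langle\partial_lT,F\rangle+\langle T,\partial_lF\rangle-2\eps_l\langle\partial_lT,\partial_lF\rangle,
\]
so $\sum_l(\partial_lQ)^2\le CL^2(\|F\|^2+\|T\|^2+K^2)$. For $\lambda L\le c$, we deduce from \eqref{eq:es}, the Cauchy--Schwarz inequality and \eqref{eq:sq} that
\[
\log\E e^{\pm(\lambda/L)(Q-\sigma^2)}\le\log\E e^{C\lambda^2(\|F\|^2+\|T\|^2+K^2)}\le C'\lambda^2K^2 .
\]
Hence $|\E_\lambda Q-\sigma^2|\le(L/\lambda)(\mathcal H+C'\lambda^2K^2)\le C\lambda LK^2$. Combine this with \eqref{eq:step} and integrate in $\lambda$.
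\end{proof}

\paragraph{The Hessian of the estimator.} Fix $\beta$ and regard $f=\ks$ as an even function of the diagonal $\eps$ of $D_3$. Put $c_j=\cos(z\beta_j)$ and $s_j=\sin(z\beta_j)$. Then $e^{\mathrm izX_a}=\prod_j(c_j+\mathrm i\eps_j\chi_a(j)s_j)$. For $j\ne l$, it follows that
\[
\partial_l\partial_je^{\mathrm izX_a}=e^{\mathrm izX_a}B_{aj}B_{al},\qquad B_{aj}:=\mathrm i\chi_a(j)s_jc_j+\eps_js_j^2\quad(a\in I,\ j\in G).
\]
The Hessian of $f$ is thus the real part of $p^{-1}B^\top\mathrm{diag}(e^{\mathrm izX_a})B$ with its diagonal removed. Its operator norm is at most $2\|B\|^2/p$. Its Hilbert--Schmidt norm is at most $\|B\|_{(4)}^2/p$, where $\|\cdot\|_{(4)}$ is the Schatten $4$-norm.

The matrix $M=(\chi_a(j)\beta_j)_{a\in I,j\in G}$ satisfies $\|M\|^2\le d\|\beta\|_\infty^2$ and $\|M\|_{(4)}^4=\sum_{a,b\in I}R_{a+b}^2\le pdS_2$. The first summand of $B$ is $M$ times a diagonal matrix of norm at most $z$. The second has rank at most one and norm at most $z^2\sqrt{pS_2}$. Since $S_2\le\|\beta\|_\infty^2\le1$ and $p\le d$, Lemma~\ref{lem:cube} applies with
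\begin{equation}\label{eq:LK}
L=\frac{4\kappa d\|\beta\|_\infty^2}p,\qquad K=2\kappa\sqrt{\frac{dS_2}p},\qquad\kappa:=z^2+z^4 .
\end{equation}

\paragraph{The first two factors.} For $\xi\in\R^d$, the vector $H\,\mathrm{diag}(\alpha)\xi$ has maximum norm at most $\|\xi\|/\sqrt d$ and Euclidean norm at most $\|\alpha\|_\infty\|\xi\|$. Its $\ell_4$-norm is therefore a convex function of $\xi$ whose squared Lipschitz constant is at most $\|\alpha\|_\infty/\sqrt d$. At the diagonal of $D_2$, this norm equals $S_2^{1/4}$. Since $\E[S_2\mid\alpha]\le3/d$, inequality \eqref{eq:sq} and Markov's inequality give
\[
\PP\big(\sqrt{dS_2}>2\sqrt3+32u\|\alpha\|_\infty\bigm|\alpha\big)\le e^{-u}.
\]
Let $w=u+\log d$. We combine this with \eqref{eq:flat}, and with \eqref{eq:Rvar} and Hoeffding's inequality. There is then an event $\Omega_u$, determined by $D_1,D_2$, with $\PP(\Omega_u^c)\le Ce^{-u}$, on which
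\begin{equation}\label{eq:good}
d\|\beta\|_\infty^2\le2w,\qquad dS_2\le C\Big(1+\frac{u^2w}d\Big),\qquad\max_{h\ne0}R_h^2\le\frac{8w^2}d .
\end{equation}

\paragraph{Proof of (i).} Lemma~\ref{lem:cube} gives $\psi(\lambda)\le C\lambda^2K^2$ for $|\lambda|\le c/L$. By Chernoff's bound, $|f-\Phi(z)|\le C(K\sqrt u+Lu)$ with conditional probability at least $1-2e^{-u}$. On $\Omega_u$, this is at most $C\kappa(\sqrt{u/p}+uw/p)$, by \eqref{eq:LK} and \eqref{eq:good}.

Next, $|\cos t-e^{-t^2/2}|\le t^4/8$ for real $t$. Comparing the products factor by factor, we get for every $A\subset G$
\begin{equation}\label{eq:tele}
\Big|\Phi_A(z)-\exp\Big(-\frac{z^2}2\sum_{j\in A}\beta_j^2\Big)\Big|\le\frac{z^4S_2}8 .
\end{equation}
Hence $|\Phi(z)-\E[\Phi(z)]|\le z^4(S_2+3/d)/8\le C\kappa w/d$ on $\Omega_u$. This proves (i).

\paragraph{The conditional law of a full block.} Let $p=d$, $z\le d^{1/30}$ and $\log d\le u\le d^{1/3}$. Then $\Omega_u\subset\Omega$, and we work on $\Omega_u$, where $S_2=O(1/d)$. Lemma~\ref{lem:near} gives $\Phi(z)=e^{-z^2/2}+O(1/d)$ and
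\begin{align*}
\Psi_0(z)-\Phi(z)^2&=\nu(z)+\gamma(z)+O(1/d),\\
\Psi_h(z)-\Phi(z)^2&=\gamma(z)(R_h^2-S_2)+O\big(S_3+R_h^4+|R_hR_h'|\big),\qquad h\ne0 .
\end{align*}
By \eqref{eq:pars}, $\sum_{h\ne0}(R_h^2-S_2)=S_2-1$. The remainders for $h\ne0$ add up to at most
\[
CdS_2\Big(\|\beta\|_\infty^2+\max_{h\ne0}R_h^2\Big)=O(u^2/d).
\]
Theorems~\ref{th:prod} and~\ref{th:var} now yield
\[
V_3[\ks]=\frac{\nu(z)}d+O\Big(\frac{u^2}{d^2}\Big)=V[\ko]+O\Big(\frac{u^2}{d^2}\Big).
\]
Suppose that $z\ge z_0>0$, so that $V[\ko]$ is of order $1/d$. Since $L=O(\kappa u/d)$ and $K^2=O(\kappa^2/d)$, Lemma~\ref{lem:cube} gives, with constants depending only on $z_0$,
\begin{equation}\label{eq:mgf}
\log\E_3e^{\theta Z}=\frac{\theta^2}2+O\Big(\frac{|\theta|}{\sqrt d}+\frac{\theta^2u^2}d+\frac{|\theta|^3\kappa^3u}{\sqrt d}\Big),\qquad|\theta|\kappa u\le c\sqrt d .
\end{equation}

\paragraph{Proof of (ii).} With $u=\log d$ and $\theta$ fixed, the remainder in \eqref{eq:mgf} tends to zero, and so does $\PP(\Omega_u^c)$. This proves the central limit theorem. If $s\to\infty$ and $s=o(d^{1/6})$, choose $u=o(d^{1/3})$ with $s^2+\log d=o(u)$. For each fixed real $\theta$, \eqref{eq:mgf} gives $s^{-2}\log\E_3e^{\theta sZ}\to\theta^2/2$, uniformly on $\Omega_u$. The G\"artner--Ellis theorem, applied along an arbitrary sequence of points of $\Omega_u$, shows that
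\[
\PP(\pm Z\ge s\mid D_1,D_2)=e^{-(1+o(1))s^2/2}
\]
uniformly on $\Omega_u$. The contribution $Ce^{-u}$ of $\Omega_u^c$ is negligible.

\paragraph{Proof of (iii).} We may assume $s\ge2$. If $1\le z\le d^{1/30}$, take $u=d^{1/100}$ and $\theta=\pm s$ in \eqref{eq:mgf}. Since $\kappa^3\le8d^{2/5}$, the condition there holds and the remainder is bounded. Chernoff's bound gives $\PP(|Z|\ge s)\le Ce^{-s^2/2}+Ce^{-u}$, and $u\ge s^2$.

Now let $d^{1/30}\le z\le d^{9/10}$, and let $q$ be the largest even integer not exceeding $s^2$. Put $P=\sum_{m\le q}\sigma_m\chi_{b_m}$, with independent uniform $b_m\in G$ and signs $\sigma_m$. As in Theorem~\ref{th:prod},
\[
\E[\ks^q]=\E_{b,\sigma}\,\E\prod_j\cos\big(z\beta_jP(j)\big).
\]
The function $P$ vanishes identically only if its terms cancel in pairs. This has probability at most $(q-1)!!\,(2d)^{-q/2}$.

Suppose that $P\not\equiv0$. It has at most $q$ nonzero Fourier coefficients, so $\|P\|_\infty^2\le(q/d)\sum_jP(j)^2$, and its support has at least $d/q$ points. Hence $|P|$ takes some value $m\in\{1,\dots,q\}$ on a set $A$ with $|A|\ge d/q^2$. The product is at most $|\Phi_A(mz)|$, whose mean is at most $Cd^{-q}$ by Lemma~\ref{lem:far} with $r=4q$. Altogether,
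\[
\E[\ks^q]\le(q-1)!!\,(2d)^{-q/2}+Cd^{-q}\le C\Big(\frac q{2ed}\Big)^{q/2}.
\]
In this range, $V[\ko]=1/(2d)+O(d^{-2})$ and $e^{-z^2/2}=O(d^{-2})$. So $|Z|\ge s$ implies $|\ks|\ge(1-C/d)s/\sqrt{2d}$. By Markov's inequality, this has probability at most $Ce^{-q/2}\le Ce^{1-s^2/2}$. \qed

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

Constants may depend on $z$. Let $m$ be a power of two with $C_0d^{1/3}\le m\le\sqrt d$, where $C_0$ is large. Let $U\subset G$ be a subspace of cardinality $m$, and let $v=m^{-1/2}\mathbf 1_U$. We impose one condition on each diagonal.

With probability $2^{-m}$, the signs of $D_1$ on $U$ are positive, so that $\alpha=\sqrt{m/d}\,\mathbf 1_{U^\perp}$. Then $\beta_j=\xi/\sqrt d$ for all $j\in U$, where $\xi$ is the normalized sum of the $d/m$ signs of $D_2$ on $U^\perp$.

Split these signs into $m$ groups of equal size. The normalized sum of each group is at least one with probability bounded below by an absolute constant. Hence $\PP(\xi\ge\sqrt m)\ge e^{-C_1m}$. By \eqref{eq:flat}, for $C_2$ large enough, the event $d\|\beta\|_\infty^2>C_2m$ has conditional probability at most $\frac12e^{-C_1m}$. So, with conditional probability at least $\frac12e^{-C_1m}$,
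\[
\sum_{j\in U}\beta_j^2\ge\frac{m^2}d,\qquad S_2\le\frac{C_2m}d .
\]

Finally, with probability $2^{-m}$, the signs of $D_3$ on $U$ are positive. Then $\sum_{j\in U}\chi_a(j)\beta_j=0$ for $a\notin U^\perp$, and $U^\perp$ contains a fraction $1/m$ of the rows. By \eqref{eq:tele}, the mean of $\ks$ over the remaining signs is at least
\[
\Phi_{G\setminus U}(z)-\frac2m\ge e^{-z^2/2}\Big(1+\frac{z^2m^2}{2d}\Big)-\frac{C_2z^4m}{8d}-\frac2m\ge e^{-z^2/2}+2\eta,\qquad\eta:=\frac{z^2e^{-z^2/2}m^2}{8d},
\]
provided $C_0$ is large enough. Since $\ks\le1$, the event $\ks\ge e^{-z^2/2}+\eta$ has conditional probability at least $\eta\ge e^{-m}$.

As $V[\ko]=O(1/d)$, we have shown that $\PP(Z\ge c_1m^2/\sqrt d)\ge e^{-Cm}$ for some $c_1>0$. Given $s$, take the least power of two $m$ with $c_1m^2/\sqrt d\ge s$. It lies in the required range and is at most $Cd^{1/4}\sqrt s$. \qed

\end{document}
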